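# Sharp conditions and exact moduli for calmness from below of the optimal value in quasiconvex semi-infinite optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study parametric semi-infinite programs with quasiconvex data and a nonempty compact nominal solution set. For a Lipschitz objective, Klatte proved that the optimal value function φ is calm from below if the feasible set mapping is calm at all solutions. We replace this hypothesis by a scalar estimate along a separating functional, and we characterize the constraint systems for which the conclusion holds for every admissible objective. We then consider $C^1$ data satisfying a Mangasarian–Fromovitz condition jointly in the variable and the parameter, which is automatic when all right-hand sides are perturbed. If the objective is pseudoconvex at one solution, then φ is calm from below exactly when that solution has a Lagrange multiplier. If the objective and the active constraints are pseudoconvex at all solutions, then the modulus is given by an exact max–min formula. Examples show the role of the assumptions.

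**Keywords.** Calmness modulus; Lagrange multipliers; Optimal value function; Quasiconvexity; Semi-infinite programs.

**2020 Mathematics Subject Classification.** 90C31, 90C34, 49J53, 90C26.

## 1. Introduction

Let $(T,d)$ be a metric space with a reference point $\bar t$, let $X\subset\mathbb R^n$ be open and convex, and let $I$ be any index set. For continuous functions $f,g_i:X\times T\to\mathbb R$, we consider the parametric semi-infinite program

$$P(t):\quad f(x,t)\to\min_x\quad\text{s.t.}\quad x\in M(t):=\{x\in X\mid g_i(x,t)\le0,\ i\in I\}.\tag{1.1}$$

Admitting $X\ne\mathbb R^n$ allows for fractional data. We write $\varphi(t):=\inf_{x\in M(t)}f(x,t)$ and $\alpha:=\varphi(\bar t)$, and $S$ is the solution set of $P(\bar t)$. Our basic assumption is

**(Q)** $f(\cdot,t)$ and $g_i(\cdot,t)$, $i\in I$, are quasiconvex for every $t\in T$, and $S$ is nonempty and compact.

The function φ is *calm from below* at $\bar t$ if the modulus

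$$\underline{\operatorname{clm}}\,\varphi(\bar t):=\limsup_{t\to\bar t,\ t\ne\bar t}\frac{(\alpha-\varphi(t))_+}{d(t,\bar t)}$$

is finite. It is *calm* if the same also holds for $-\varphi$.

Our starting point is a theorem of Klatte [1, Thm. 3.2]: *if $X=\mathbb R^n$, (Q) holds, $f$ is Lipschitz near $S\times\{\bar t\}$ and $M$ is calm on $\{\bar t\}\times S$, then φ is calm from below at $\bar t$.* The computation of the modulus is left open in [1, Section 4]. We improve this theorem in three ways.

First, in its full generality, calmness of $M$ can be replaced by an estimate for the motion of $M(t)$ across a separating hyperplane (Theorem 3.1). Requiring this estimate for the hyperplanes that support $M(\bar t)$ at points of a given set is the weakest condition that works for all admissible objectives with solutions in that set (Theorem 3.2).

Second, let the data be $C^1$ and satisfy the joint Mangasarian–Fromovitz condition (J) of Section 4, which always holds if all right-hand sides are perturbed. If the objective is pseudoconvex at a solution $\bar x$, then φ is calm from below if and only if the multiplier set $\Lambda(\bar x)$ is nonempty (Theorem 4.1).

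Third, if in addition the objective and the active constraints are pseudoconvex at every solution, then, with the Lagrangian $L$,

$$\underline{\operatorname{clm}}\,\varphi(\bar t)=\max_{x\in S}\ \min_{\lambda\in\Lambda(x)}\|D_tL(x,\lambda,\bar t)\|_*\tag{1.2}$$

(Theorem 4.2). The parameter space may be infinite-dimensional, and $M$ need not be calm at any point. If the constraints are perturbed only through their right-hand sides, (1.2) also holds for $C^1$ data under Klatte's hypotheses, without pseudoconvexity (Corollary 4.1).

Calmness from below goes back to Clarke [2]. For its link with exact penalization see [3], and for sufficient conditions in general models see [4, 5, 6]. Moduli for canonically perturbed finite linear programs are studied in [7]. For convex programs with a Slater point and finitely many parameters, (1.2) can be derived from Gol'shtein's formula for the directional derivative of φ, see [8] and [9, Thm. 4.24].

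Without convexity, the classical estimates [10, 11] and their recent refinement [12] enclose the directional derivatives between a min–min and a min–max expression. The gap is known to close under further hypotheses, such as uniqueness of the multipliers or a constant rank condition [13]; see also [9, Thm. 4.25]. Under the assumptions of (1.2) we close it whenever multipliers exist (Theorem 4.3). To our knowledge, neither this nor (1.2) was known for quasiconvex programs. The main tool is Lemma 4.1, a perturbed form of the gradient inequality of Arrow and Enthoven [14]. Its error is controlled by the change of level alone, so no convergence rate for perturbed solutions is needed.

Section 2 collects notation and known tools. Section 3 treats nonsmooth data, Section 4 treats $C^1$ data, and Section 5 contains some final comments.

## 2. Terminology and Preliminaries

We fix a norm $\|\cdot\|$ on $\mathbb R^n$, with closed balls $B(x,r)$. Dual norms are written $\|\cdot\|_*$, the Euclidean norm is $|\cdot|$, and $a_+:=\max\{a,0\}$. For a compact Hausdorff space $J$, the space $C(J)$ carries the maximum norm, and $\|\lambda\|$ is the total variation of a Radon measure λ on $J$. A minimum or infimum over the empty set is $+\infty$. An empty supremum or upper limit of nonnegative quantities is $0$.

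Let $x\in M(\bar t)$. An *inner normal* at $x$ is a vector $u$ with $\|u\|_*=1$ and $\langle u,y-x\rangle\ge0$ for all $y\in M(\bar t)$. With upper limits taken over $(t,y)\to(\bar t,x)$, $y\in M(t)$, $t\neq\bar t$, we put

$$\operatorname{clm}M(\bar t,x):=\limsup\frac{\operatorname{dist}(y,M(\bar t))}{d(t,\bar t)},\qquad \kappa(x,u):=\limsup\frac{\langle u,x-y\rangle_+}{d(t,\bar t)},$$

and, for $x\in S$,

$$m(x):=\limsup\frac{(\alpha-f(y,t))_+}{d(t,\bar t)}.$$

The mapping $M$ is *calm* at $(\bar t,x)$ if $\operatorname{clm}M(\bar t,x)<\infty$. It is *Lipschitz l.s.c.* there if $\operatorname{dist}(x,M(t))=O(d(t,\bar t))$. For an inner normal $u$ at $x$ and $y'\in M(\bar t)$, we have $\langle u,x-y\rangle\le\langle u,y'-y\rangle\le\|y'-y\|$. Hence

$$\kappa(x,u)\le\operatorname{clm}M(\bar t,x).\tag{2.1}$$

A quasiconvex $C^1$ function $h:X\to\mathbb R$ satisfies

$$h(y)\le h(x)\ \Longrightarrow\ \langle Dh(x),y-x\rangle\le0.\tag{2.2}$$

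It is *pseudoconvex at* $x$ if $h(y)<h(x)$ implies $\langle Dh(x),y-x\rangle<0$. Strict sublevel sets are open, so (2.2) gives the familiar criterion (cf. [15]): $h$ is pseudoconvex at $x$ if and only if $Dh(x)\ne0$ or $x$ minimizes $h$ on $X$.

The next three lemmas rest on known arguments, which we include for completeness. The first uses the segment argument from the proof of [1, Thm. 3.2], see also [16, Section 4.3]. An analogue of its part (ii) for multifunctions is [17, Thm. 1].

**Lemma 2.1.** *Assume (Q).*

(i) *If $t_k\to\bar t$, $y_k\in M(t_k)$ and $\limsup_k f(y_k,t_k)\le\alpha$, then $\operatorname{dist}(y_k,S)\to0$.*

(ii) *$\underline{\operatorname{clm}}\,\varphi(\bar t)=\max_{x\in S}m(x)$, and the maximum is attained even when it is infinite.*

*Proof.* (i) Otherwise there is $\varepsilon>0$ such that $S+B(0,\varepsilon)\subset X$ and, along a subsequence, $\operatorname{dist}(y_k,S)\ge\varepsilon$. Fix $x\in S$ and choose $z_k$ on the segment $[x,y_k]$ with $\operatorname{dist}(z_k,S)=\varepsilon$. By quasiconvexity,

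$$f(z_k,t_k)\le\max\{f(x,t_k),f(y_k,t_k)\},\qquad g_i(z_k,t_k)\le\max\{g_i(x,t_k),0\}\quad(i\in I).$$

A cluster point $z\in X$ of $(z_k)$ therefore lies in $S$, although $\operatorname{dist}(z,S)=\varepsilon$.

(ii) Put $\rho:=\underline{\operatorname{clm}}\,\varphi(\bar t)$. Clearly $m(x)\le\rho$ on $S$, which settles the case $\rho=0$. If $\rho>0$, there are $t_k\to\bar t$, $t_k\ne\bar t$, and $y_k\in M(t_k)$ such that $(\alpha-f(y_k,t_k))/d(t_k,\bar t)$ is positive and tends to ρ. By (i), a subsequence of $(y_k)$ converges to some $x\in S$, and then $m(x)\ge\rho$. □

The second lemma is a version of the theorem of the alternative in [18].

**Lemma 2.2.** *Let $E$ be a real vector space and $J$ a compact Hausdorff space. Let $h:E\to\mathbb R$ be convex and $H:E\to C(J)$ affine. Suppose that no $\zeta\in E$ satisfies both $h(\zeta)<0$ and $H(\zeta)<0$ on $J$. Then there are $\lambda_0\ge0$ and a Radon measure $\lambda\ge0$ on $J$ with $\lambda_0+\|\lambda\|=1$ and*

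$$\lambda_0h(\zeta)+\int H(\zeta)\,d\lambda\ge0\qquad\text{for all }\zeta\in E.$$

*Proof.* Consider the pairs $(r,b)\in\mathbb R\times C(J)$ such that, for some ζ, $r>h(\zeta)$ and $b>H(\zeta)$ on $J$. They form an open convex set that misses the origin and is stable under adding nonnegative pairs. A nonzero functional that is nonnegative on this set is therefore positive. The Riesz representation theorem and a normalization give the claim. □

The third lemma is a special case of a dichotomy due to Ivanov [19].

**Lemma 2.3.** *Let $h:X\to\mathbb R$ be quasiconvex and $C^1$, and let $\xi:=Dh(\bar x)\ne0$. If $h(x)\le h(\bar x)$ and $\langle\xi,x-\bar x\rangle=0$, then $h(x)=h(\bar x)$ and $Dh(x)=c\,\xi$ for some $c>0$.*

*Proof.* By pseudoconvexity at $\bar x$, we have $h\ge h(\bar x)$ on $\{y\in X\mid\langle\xi,y-\bar x\rangle\ge0\}$. So each point $x_\theta:=\bar x+\theta(x-\bar x)$, $\theta\in[0,1]$, minimizes $h$ on this set. Hence $h(x_\theta)=h(\bar x)$ and $Dh(x_\theta)=c(\theta)\xi$, where $c\ge0$ is continuous and $c(0)=1$.

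Choose $\theta\in(0,1)$ with $c(\theta)>0$, and $e$ with $\langle\xi,e\rangle=1$. As $\tau\downarrow0$,

$$h(\bar x)+\theta c(\theta)\tau+o(\tau)=h(x_\theta+\theta\tau e)\le\max\{h(\bar x),h(x+\tau e)\}=h(\bar x)+c(1)\tau+o(\tau).$$

Thus $c(1)\ge\theta c(\theta)>0$. □

## 3. Calmness from Below for Nonsmooth Data

In this section $T$ and $I$ are arbitrary. We use the following Lipschitz condition: there are $\ell_1,\ell_2>0$ such that, for each $x\in S$,

$$|f(y,t)-f(y',\bar t)|\le\ell_1\|y-y'\|+\ell_2\,d(t,\bar t)\quad\text{for all }y,y'\text{ near }x\text{ and }t\text{ near }\bar t.\tag{3.1}$$

Under (Q), the set $Y:=\{y\in X\mid f(y,\bar t)<\alpha\}$ is open, convex and disjoint from the convex set $M(\bar t)$. We define the set of contact points and the set of separating functionals by

$$K:=M(\bar t)\cap\operatorname{cl}Y,\qquad U:=\{u\mid \|u\|_*=1,\ \langle u,y\rangle\le\langle u,y'\rangle\ \ \forall y\in Y,\ y'\in M(\bar t)\}.$$

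Then $K\subset S$, and $U\neq\emptyset$ by the separation theorem. For $x\in K$ and $u\in U$,

$$\langle u,y\rangle<\langle u,x\rangle\le\langle u,y'\rangle\qquad\forall y\in Y,\ y'\in M(\bar t).\tag{3.2}$$

In particular, $u$ is an inner normal at $x$, and $\langle u,\cdot\rangle$ is constant on $K$.

**Theorem 3.1.** *Consider model (1.1) under (Q) and (3.1).*

(i) *If for each $x\in K$ there is some $u\in U$ with $\kappa(x,u)<\infty$, then φ is calm from below at $\bar t$, and*

$$\underline{\operatorname{clm}}\,\varphi(\bar t)\le\ell_2+\ell_1\sup_{x\in K}\inf_{u\in U}\kappa(x,u).\tag{3.3}$$

(ii) *If $\kappa(\bar x,u)<\infty$ for a single pair $(\bar x,u)\in K\times U$, and $M$ is Lipschitz l.s.c. at $(\bar t,\bar x)$, then φ is calm at $\bar t$.*

*Proof.* (i) If $x\in S\setminus K$, then $f(\cdot,\bar t)\ge\alpha$ near $x$, and (3.1) gives $m(x)\le\ell_2$.

Now let $x\in K$ and $u\in U$. Choose $e$ with $\|e\|=\langle u,e\rangle=1$. For $y$ near $x$, the point $y':=y+\langle u,x-y\rangle_+\,e$ is also near $x$, and $\langle u,y'\rangle\ge\langle u,x\rangle$. By (3.2), $f(y',\bar t)\ge\alpha$. So, for $t$ near $\bar t$,

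$$\alpha-f(y,t)\le f(y',\bar t)-f(y,t)\le\ell_1\langle u,x-y\rangle_++\ell_2\,d(t,\bar t).$$

Hence $m(x)\le\ell_2+\ell_1\kappa(x,u)$. Thus $m$ is finite on $S$, and Lemma 2.1(ii) yields both assertions.

(ii) There are $C,r>0$ with the following two properties for all $t\ne\bar t$ near $\bar t$. Every $z\in M(t)\cap B(\bar x,2r)$ satisfies $\langle u,\bar x-z\rangle\le C\,d(t,\bar t)$, and some $x_t\in M(t)$ satisfies $\|x_t-\bar x\|\le C\,d(t,\bar t)\le r$.

Fix $\theta\in(0,1)$ with $\theta(1+\operatorname{diam}S)\le r$. If $y\in M(t)$ and $\operatorname{dist}(y,S)\le1$, then $z:=(1-\theta)x_t+\theta y$ belongs to $M(t)\cap B(\bar x,2r)$. Therefore

$$\theta\langle u,\bar x-y\rangle=\langle u,\bar x-z\rangle+(1-\theta)\langle u,x_t-\bar x\rangle\le2C\,d(t,\bar t).$$

Since $\langle u,\cdot\rangle$ is constant on $K$, we get $\kappa(x,u)\le2C/\theta$ for all $x\in K$, and (i) applies. Finally, $\varphi(t)\le f(x_t,t)\le\alpha+(\ell_1C+\ell_2)\,d(t,\bar t)$, as in [1, Thm. 3.1(i)]. □

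**Remark 3.1.** By (2.1), part (i) contains [1, Thm. 3.2]. If $f(\cdot,\bar t)$ is convex, then $K=S$ or $K=\emptyset$. In that case, under (Q) and (3.1), φ is calm as soon as $M$ is calm and Lipschitz l.s.c. at any one solution. The corresponding statement in [6, Lemma 1] and [1, Remark 3.1], which needs no convexity, concerns only a localized optimal value.

We next show that the condition on κ cannot be weakened. The result is in the spirit of Gould and Tolle's description of the weakest constraint qualification [20].

**Theorem 3.2.** *Let all $g_i(\cdot,t)$ in (1.1) be quasiconvex, and let $Z\subset M(\bar t)$. The following statements are equivalent.*

(a) *$\kappa(x,u)<\infty$ for every $x\in Z$ and every inner normal $u$ at $x$.*

(b) *φ is calm from below at $\bar t$ for every continuous objective satisfying (Q), (3.1) and $S\subset Z$.*

(c) *φ is calm from below at $\bar t$ for every convex $C^1$ objective, independent of $t$, for which $S$ consists of one point of $Z$.*

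*Moreover, for every $x\in Z$ and every inner normal $u$ at $x$, some objective as in (c) satisfies $S=\{x\}$, $Df(x)=u$ and $\underline{\operatorname{clm}}\,\varphi(\bar t)=\kappa(x,u)$.*

*Proof.* Theorem 3.1(i) gives (a)⇒(b), and (b)⇒(c) is clear. The last assertion implies (c)⇒(a), so it remains to prove that assertion.

Let $\psi:[0,\infty)\to[0,\infty)$ be convex and $C^1$, with $\psi(0)=\psi'(0)=0$ and $\psi(r)>0$ for $r>0$. Then

$$f(y):=\langle u,y-x\rangle+\psi(|y-x|)$$

is convex and $C^1$, with $Df(x)=u$, $S=\{x\}$ and $\alpha=0$. Since $\psi\ge0$, Lemma 2.1(ii) gives $\underline{\operatorname{clm}}\,\varphi(\bar t)=m(x)\le\kappa(x,u)$. If $\kappa(x,u)=0$, any such ψ will do.

Otherwise choose $(t_k,y_k)\to(\bar t,x)$ with $y_k\in M(t_k)$ and $d_k:=d(t_k,\bar t)>0$, such that $\langle u,x-y_k\rangle/d_k$ is positive and tends to $\kappa(x,u)$. After passing to a subsequence, $d_k$ and $r_k:=|y_k-x|>0$ both decrease to zero. The function

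$$\psi(r):=\sum_{j\ge1}2^{-j}d_j\,(r-r_j)_+^2$$

has the required properties, because the series and its derivative converge locally uniformly. Only terms with $j>k$ contribute to $\psi(r_k)$, so $\psi(r_k)\le d_kr_k^2$. Hence

$$-f(y_k)/d_k\ge\langle u,x-y_k\rangle/d_k-r_k^2\to\kappa(x,u),$$

and $m(x)\ge\kappa(x,u)$. □

For this objective we have $K=\{x\}$ and $u\in U$, and (3.1) holds with any $\ell_1>1$ and $\ell_2>0$. So the estimate (3.3) is sharp.

The following example shows that (a) is strictly weaker than calmness of $M$, even for $Z=M(\bar t)$.

**Example 3.1.** ($M$ is not calm, yet φ is calm from below for every admissible objective) Let $X=\mathbb R^2$ with the Euclidean norm, $T=[0,1]$, $\bar t=0$, and

$$g_1(x,t)=x_1^2-x_2-\sqrt t,\qquad g_2(x,t)=t\,|x-(t^{1/4},0)|.$$

Then $M(0)=\{x\mid x_2\ge x_1^2\}$, and $M(t)=\{(t^{1/4},0)\}$ for $t>0$. The distance of this point from $M(0)$ is of order $\sqrt t$, so $M$ is not calm at the origin. The only inner normal at $x=0$ is $u=(0,1)$, and $\kappa(0,u)=0$. At all other points of $M(0)$, κ vanishes trivially. Hence (b) holds with $Z=M(0)$. □

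## 4. Multipliers and the Modulus of Calmness from Below

Throughout this section we assume (Q) and work in the following *$C^1$ setting*. The set $T$ is open in a normed space $W$, the set $I$ is a compact Hausdorff space, and both $f$ and

$$G:X\times T\to C(I),\qquad G(x,t)(i):=g_i(x,t),$$

are continuously Fréchet differentiable. For arbitrary index sets see Remark 4.1.

For $x\in S$ put $I(x):=\{i\in I\mid g_i(x,\bar t)=0\}$. The Lagrangian is

$$L(x,\lambda,t):=f(x,t)+\int g_i(x,t)\,d\lambda(i),$$

and $\Lambda(x)$ is the set of Radon measures $\lambda\ge0$ on $I(x)$ with $D_xL(x,\lambda,\bar t)=0$.

Let $I^\circ(x)$ be the set of those $i\in I(x)$ for which $g_i(\cdot,\bar t)$ is pseudoconvex at $x$. It is the union of an open and a closed subset of $I(x)$, hence a Borel set. We write $\Lambda^\circ(x)$ for the set of multipliers concentrated on $I^\circ(x)$.

We use two conditions at a point $x\in S$.

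**(J)** There is $(z^\circ,w^\circ)\in\mathbb R^n\times W$ with $Dg_i(x,\bar t)(z^\circ,w^\circ)<0$ for all $i\in I(x)$.

**(O)** The objective $f(\cdot,\bar t)$ is pseudoconvex at $x$, or $M$ is calm at $(\bar t,x)$.

Condition (J) asks for Gollan's directional regularity [21] in *some* direction $w^\circ$. With $w^\circ=0$ it is the extended Mangasarian–Fromovitz constraint qualification (EMFCQ). If the parameter includes right-hand sides $b\in C(I)$, then (J) holds with $z^\circ=0$ and the direction $b\equiv1$. In that case it places no restriction on $P(\bar t)$.

We begin with the basic estimate. A Taylor expansion would give an error proportional to $\|y-x\|$, which may be far larger than the perturbation. Quasiconvexity removes this term.

**Lemma 4.1.** *Let $h:X\to\mathbb R$ be quasiconvex and $C^1$, with $h(x)=0$ and $\xi:=Dh(x)\ne0$. Let $\varepsilon\in(0,\frac12]$ and $r>0$ be such that $B(x,2r)\subset X$ and $\|Dh-\xi\|_*\le\varepsilon\|\xi\|_*$ on $B(x,2r)$. Then, for $y\in B(x,r)$ and $|s|\le r\|\xi\|_*/2$,*

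$$h(y)\le s\ \Longrightarrow\ \langle\xi,y-x\rangle\le s+2\varepsilon|s|.$$

*Proof.* Choose $e$ with $\langle\xi,e\rangle=1$ and $\|e\|=1/\|\xi\|_*$, and put $\sigma:=s+2\varepsilon|s|$. Then $|\sigma|\le2|s|$, so $y':=y-\sigma e$ lies in $B(x,2r)$. By the mean value theorem,

$$h(y')\le h(y)-\sigma+\varepsilon|\sigma|\le s-\sigma+2\varepsilon|s|=0.$$

Now (2.2) gives $\langle\xi,y'-x\rangle\le0$, that is, $\langle\xi,y-x\rangle\le\sigma$. □

It follows that *every* multiplier in $\Lambda^\circ(x)$ provides a first-order lower bound for the objective, although $x$ need not minimize $L(\cdot,\lambda,\bar t)$, even locally.

**Lemma 4.2.** *Let $x\in S$ satisfy (O), and let $\lambda\in\Lambda^\circ(x)$. Let $\tau_k>0$ tend to zero, let $(w_k)\subset W$ and $(\beta_k)\subset\mathbb R$ be bounded, and put $t_k:=\bar t+\tau_kw_k$. If $y_k\in M(t_k)$, $y_k\to x$ and $f(y_k,t_k)\le\alpha+\tau_k\beta_k$, then*

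$$\limsup_{k\to\infty}\,\big(D_tL(x,\lambda,\bar t)w_k-\beta_k\big)\le0.\tag{4.1}$$

*In particular, $m(x)\le\|D_tL(x,\lambda,\bar t)\|_*$.*

*Proof.* Put $\xi_0:=D_xf(x,\bar t)$, $\xi_i:=D_xg_i(x,\bar t)$ and $z_k:=(y_k-x)/\tau_k$. The sequence $(z_k)$ may be unbounded. The mean value inequality in the variable $t$ gives a sequence $\delta_k\to0$, independent of $i$, such that

$$g_i(y_k,\bar t)\le\tau_k\big(\delta_k-D_tg_i(x,\bar t)w_k\big)\qquad(i\in I),\tag{4.2}$$

$$f(y_k,\bar t)-\alpha\le\tau_k\big(\delta_k+\beta_k-D_tf(x,\bar t)w_k\big).\tag{4.3}$$

The factors multiplying $\tau_k$ are bounded in absolute value by a constant $C$ independent of $i$ and $k$.

*Step 1: the constraints.* For $\eta>0$ let

$$I_\eta:=\{i\in I^\circ(x)\mid\xi_i=0\ \text{ or }\ \|\xi_i\|_*\ge\eta\}.$$

We claim that

$$\langle\xi_i,z_k\rangle+D_tg_i(x,\bar t)w_k\le o(1)\qquad\text{uniformly in }i\in I_\eta.\tag{4.4}$$

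If $i\in I_\eta$ and $\xi_i=0$, then $x$ minimizes $g_i(\cdot,\bar t)$. So $g_i(y_k,\bar t)\ge0$, and by (4.2) the left side of (4.4) is at most $\delta_k$.

For the other indices fix $\varepsilon\in(0,\frac12]$. By continuity of $D_xG$, there is $r>0$ such that $B(x,2r)\subset X$ and $\|D_xg_i(\cdot,\bar t)-\xi_i\|_*\le\varepsilon\eta$ on $B(x,2r)$ for all $i$. For all large $k$, independently of $i$, Lemma 4.1 then applies with $s$ equal to the right side of (4.2). It bounds the left side of (4.4) by $\delta_k+2\varepsilon C$. As ε is arbitrary, (4.4) follows.

*Step 2: the objective.* We claim that

$$\langle\xi_0,z_k\rangle+D_tf(x,\bar t)w_k-\beta_k\le o(1).\tag{4.5}$$

If $\xi_0\ne0$, this follows from (4.3) and Lemma 4.1 as in Step 1. If $\xi_0=0$, then by (4.3) it suffices to show that $f(y_k,\bar t)\ge\alpha-o(\tau_k)$. This is clear if $x$ minimizes $f(\cdot,\bar t)$ on $X$. Otherwise $M$ is calm at $(\bar t,x)$ by (O), so there are $y_k'\in M(\bar t)$ with $\|y_k-y_k'\|=O(\tau_k)$. Since $D_xf(\cdot,\bar t)$ is continuous and vanishes at $x$,

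$$f(y_k,\bar t)\ge f(y_k',\bar t)-o(\tau_k)\ge\alpha-o(\tau_k).$$

This proves (4.5).

Suppose now that λ is concentrated on some $I_\eta$. Integrate (4.4) and add (4.5). The terms with $z_k$ cancel because $\xi_0+\int\xi_i\,d\lambda=0$, and (4.1) follows.

*Step 3: general multipliers.* We approximate λ in total variation by multipliers concentrated on the sets $I_\eta$. Put

$$A:=\int\xi_i\xi_i^{\mathsf T}d\lambda,\qquad A_\eta:=\int_{I_\eta}\xi_i\xi_i^{\mathsf T}d\lambda,\qquad q_\eta:=\int_{I(x)\setminus I_\eta}\xi_i\,d\lambda,$$

and let $V:=(\ker A)^\perp$. For $v\in\ker A$ we have $\int\langle\xi_i,v\rangle^2d\lambda=0$. Applying this to a basis of $\ker A$ shows that $\xi_i\in V$ for λ-almost all $i$. Hence $q_\eta\in V$, and $A_\eta$ maps $V$ into $V$.

As $\eta\downarrow0$, the sets $I_\eta$ increase to $I^\circ(x)$. Thus $\lambda(I(x)\setminus I_\eta)\to0$, $A_\eta\to A$ and $q_\eta\to0$. Since $A$ is invertible on $V$, for small η there are $v_\eta\in V$ with $A_\eta v_\eta=q_\eta$ and $v_\eta\to0$. Define

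$$d\lambda_\eta(i):=\mathbf 1_{I_\eta}(i)\,\big(1+\langle\xi_i,v_\eta\rangle\big)\,d\lambda(i).$$

The $\xi_i$ are bounded, so $\lambda_\eta\ge0$ for small η, and $\|\lambda_\eta-\lambda\|\to0$. Moreover,

$$\int\xi_i\,d\lambda_\eta=\int_{I_\eta}\xi_i\,d\lambda+A_\eta v_\eta=\int\xi_i\,d\lambda=-\xi_0.$$

So $\lambda_\eta$ is a multiplier for which (4.1) is already proved. The upper limit in (4.1) for λ is therefore at most $\|\lambda-\lambda_\eta\|\,\|D_tG(x,\bar t)\|\sup_k\|w_k\|$. Letting $\eta\downarrow0$ proves (4.1).

Finally, let $0<\rho<m(x)$. By the definition of $m(x)$, there are sequences as in the lemma with $\|w_k\|=1$ and $\beta_k=-\rho$. Then (4.1) yields $\rho\le\|D_tL(x,\lambda,\bar t)\|_*$. □

For the converse estimates we use the following standard fact, valid for $x\in S$:

$$\begin{gathered}\text{if }Dg_i(x,\bar t)(z,w)<0\text{ for all }i\in I(x),\\ \text{then }x+\tau z\in M(\bar t+\tau w')\text{ for all small }\tau>0\text{ and all }w'\text{ near }w.\end{gathered}\tag{4.6}$$

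Indeed, by compactness there is $\delta>0$ such that each $i\in I$ satisfies $Dg_i(x,\bar t)(z,w)\le-\delta$ or $g_i(x,\bar t)\le-\delta$. The first-order expansion of $G$ in $C(I)$ then gives (4.6).

The next lemma is a quantitative form of the principle that calmness yields multipliers [2, 3].

**Lemma 4.3.** *If $x\in S$ satisfies (J) and $m(x)<\infty$, then there is $\lambda\in\Lambda(x)$ with $\|D_tL(x,\lambda,\bar t)\|_*\le m(x)$.*

*Proof.* Put $h(z,w):=Df(x,\bar t)(z,w)+m(x)\|w\|$. If $(z,w)$ satisfies the premise of (4.6), then $h(z,w)\ge0$. For $w\ne0$ this follows from the definition of $m(x)$, and for $w=0$ from the optimality of $x$. Lemma 2.2 with $J=I(x)$ gives a nonzero pair $(\lambda_0,\lambda)\ge0$ such that

$$\lambda_0h(z,w)+\int Dg_i(x,\bar t)(z,w)\,d\lambda\ge0\qquad\text{for all }(z,w).$$

By (J), $\lambda_0>0$, so we may assume $\lambda_0=1$. Taking $w=0$ shows that $\lambda\in\Lambda(x)$, and taking $z=0$ gives the norm estimate. □

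We can now decide calmness from below at a single solution.

**Theorem 4.1.** *Consider the $C^1$ setting under (Q). Suppose that, at some $\bar x\in S$, condition (J) holds and $f(\cdot,\bar t)$ is pseudoconvex. Then φ is calm from below at $\bar t$ if and only if $\Lambda(\bar x)\ne\emptyset$. The "if" part does not require (J).*

*Proof.* Necessity follows from Lemmas 2.1(ii) and 4.3.

For sufficiency we show that, at every $x\in S$, the objective is pseudoconvex and $\Lambda^\circ(x)\ne\emptyset$. Then $m$ is finite on $S$ by Lemma 4.2, and Lemma 2.1(ii) completes the proof.

Put $\xi_0:=D_xf(\bar x,\bar t)$ and $\xi_i:=D_xg_i(\bar x,\bar t)$. If $\xi_0=0$, then $\bar x$ minimizes $f(\cdot,\bar t)$ on $X$. So does every $x\in S$, and hence $0\in\Lambda^\circ(x)$.

Let $\xi_0\ne0$. The barycenter of a probability measure on a compact subset of $\mathbb R^n$ lies in the convex hull of that set. Since $\Lambda(\bar x)\neq\emptyset$, there are therefore a finite set $F\subset I(\bar x)$ and numbers $\lambda_i>0$ with

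$$\xi_0+\sum_{i\in F}\lambda_i\xi_i=0,\qquad\xi_i\ne0\quad(i\in F).$$

Let $x\in S$. By (2.2), $\langle\xi_i,x-\bar x\rangle\le0$ for $i\in F\cup\{0\}$, and the displayed identity forces equality for each such $i$. Lemma 2.3 gives $F\subset I(x)$, $D_xf(x,\bar t)=c_0\xi_0$ and $D_xg_i(x,\bar t)=c_i\xi_i$ for $i\in F$, with $c_0,c_i>0$. These gradients are nonzero, so the objective is pseudoconvex at $x$, and the weights $c_0\lambda_i/c_i$, $i\in F$, define an element of $\Lambda^\circ(x)$. □

**Theorem 4.2.** *Consider the $C^1$ setting under (Q), and let (J) and (O) hold at every $x\in S$. Then*

$$\sup_{x\in S}\inf_{\lambda\in\Lambda(x)}\|D_tL(x,\lambda,\bar t)\|_*\ \le\ \underline{\operatorname{clm}}\,\varphi(\bar t)\ \le\ \sup_{x\in S}\inf_{\lambda\in\Lambda^\circ(x)}\|D_tL(x,\lambda,\bar t)\|_*.\tag{4.7}$$

*If, in addition, $g_i(\cdot,\bar t)$ is pseudoconvex at $x$ for all $x\in S$ and $i\in I(x)$, then*

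$$\underline{\operatorname{clm}}\,\varphi(\bar t)=\max_{x\in S}\ \min_{\lambda\in\Lambda(x)}\|D_tL(x,\lambda,\bar t)\|_*.$$

*Proof.* By Lemmas 4.3 and 4.2, $m(x)$ lies between the two infima in (4.7). Under the additional assumption we have $\Lambda^\circ(x)=\Lambda(x)$, so both infima equal $m(x)$. When this value is finite, it is attained by Lemma 4.3. When it is infinite, $\Lambda(x)$ is empty. Now apply Lemma 2.1(ii). □

For right-hand side perturbations, the constraints need not be pseudoconvex.

**Corollary 4.1.** *In the $C^1$ setting under (Q), let $t=(p,b)$ vary near $(\bar p,0)$, where $p$ lies in a normed space, $b\in C(I)$ and $\|t\|=\max\{\|p\|,\|b\|\}$. Let $P(t)$ have the form*

$$f(x,p)\to\min_{x\in X}\quad\text{s.t.}\quad g_i(x)\le b_i,\ i\in I.$$

*If (O) holds on $S$, in particular if $M$ is calm on $\{\bar t\}\times S$, then*

$$\underline{\operatorname{clm}}\,\varphi(\bar t)=\max_{x\in S}\Big(\|D_pf(x,\bar p)\|_*+\min_{\lambda\in\Lambda(x)}\|\lambda\|\Big).$$

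*Proof.* Condition (J) holds, and $\|D_tL(x,\lambda,\bar t)\|_*=\|D_pf(x,\bar p)\|_*+\|\lambda\|$. Restricting $\lambda\in\Lambda(x)$ to $\{i\mid Dg_i(x)\ne0\}$ gives an element of $\Lambda^\circ(x)$ whose norm is no larger. So the two infima in (4.7) coincide, and we conclude as before. □

The same lemmas extend Gol'shtein's formula beyond convex programs.

**Theorem 4.3.** *Let all assumptions of Theorem 4.2 hold, including the pseudoconvexity of the active constraints, and let $\Lambda(x)\ne\emptyset$ for all $x\in S$. Then, for every $w\in W$,*

$$\liminf_{\tau\downarrow0,\ w'\to w}\frac{\varphi(\bar t+\tau w')-\varphi(\bar t)}{\tau}=\min_{x\in S}\ \sup_{\lambda\in\Lambda(x)}D_tL(x,\lambda,\bar t)\,w.\tag{4.8}$$

*If EMFCQ holds on $S$, the lower limit is a finite limit, so φ is Hadamard directionally differentiable at $\bar t$.*

*Proof.* Denote the left side of (4.8) by β and the inner supremum by $\sigma(x)$. By Theorem 4.2, $\beta>-\infty$.

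If $\beta<\infty$, there are $\tau_k\downarrow0$, $w_k\to w$, $\beta_k\to\beta$ and $y_k\in M(\bar t+\tau_kw_k)$ with $f(y_k,\bar t+\tau_kw_k)\le\alpha+\tau_k\beta_k$. By Lemma 2.1(i), we may assume that $y_k\to x\in S$. Lemma 4.2 then gives $\sigma(x)\le\beta$ for this $x$.

It remains to prove $\beta\le\sigma(x)$ for each $x\in S$ with $\sigma:=\sigma(x)<\infty$. Let $\varepsilon>0$. We claim that some $z\in\mathbb R^n$ satisfies

$$Df(x,\bar t)(z,w)<\sigma+\varepsilon,\qquad Dg_i(x,\bar t)(z,w)<\varepsilon\quad(i\in I(x)).\tag{4.9}$$

Otherwise Lemma 2.2 gives $(\lambda_0,\lambda)\ge0$ with

$$\lambda_0\big(Df(x,\bar t)(z,w)-\sigma\big)+\int Dg_i(x,\bar t)(z,w)\,d\lambda\ge\varepsilon\qquad\text{for all }z.$$

The part that is linear in $z$ must vanish. Choose $\mu\in\Lambda(x)$ with $D_tL(x,\mu,\bar t)w>\sigma-\varepsilon$. Then $\nu:=(\lambda+\mu)/(1+\lambda_0)$ belongs to $\Lambda(x)$ and satisfies $D_tL(x,\nu,\bar t)w>\sigma$. This contradicts the definition of σ.

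Take $z$ as in (4.9), and scale the pair in (J) so that $Dg_i(x,\bar t)(z^\circ,w^\circ)\le-1$ on $I(x)$. Applying (4.6) to $(z+\varepsilon z^\circ,w+\varepsilon w^\circ)$, we obtain

$$\limsup_{\tau\downarrow0,\ w'\to w+\varepsilon w^\circ}\frac{\varphi(\bar t+\tau w')-\alpha}{\tau}\le\sigma+\varepsilon+\varepsilon\,Df(x,\bar t)(z^\circ,w^\circ).$$

Letting $\varepsilon\downarrow0$ along a diagonal sequence gives $\beta\le\sigma$, which proves (4.8).

Under EMFCQ we may take $w^\circ=0$, so the last estimate bounds the upper limit in the direction $w$ itself. Moreover, every $\lambda\in\Lambda(x)$ then satisfies $\|\lambda\|\le\langle D_xf(x,\bar t),z^\circ\rangle$, so $\sigma(x)$ is finite. □

**Remark 4.1.** Let $I$ be an arbitrary set, and let $G$ be a $C^1$ mapping into $\ell_\infty(I)$. This space equals $C(\beta I)$, where $\beta I$ is the Stone–Čech compactification of the discrete set $I$. The additional constraint functions are pointwise ultrafilter limits of the $g_i$. They are therefore quasiconvex and do not change $M(t)$. So the results of this section apply, with their hypotheses and multipliers understood on $\beta I$.

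We close with four examples. The first illustrates the formula in a case to which [1, Thm. 3.2] does not apply. The others concern the assumptions of Theorem 4.2. In all of them $\bar t=0$.

**Example 4.1.** (fractional constraints, $M$ calm at no solution) On $X=(-1,2)\times\mathbb R^2$, minimize $x_2$ subject to

$$\frac{-x_2}{1+x_1}\le b_1,\quad\frac{-x_2}{2-x_1}\le b_2,\quad-x_1\le b_3,\quad x_1-1\le b_4,\quad x_3^2\le b_5.$$

Here $S=\{(s,0,0)\mid0\le s\le1\}$. Because of the last constraint, there is no Slater point and $M$ is calm at no solution. The multipliers at $(s,0,0)$ satisfy $\lambda_1/(1+s)+\lambda_2/(2-s)=1$, and their least norm is $\min\{1+s,2-s\}$. Corollary 4.1 gives the modulus $3/2$, attained only at the midpoint of $S$. Indeed, $\varphi(\tau,\dots,\tau)=-3\tau/2$ for $\tau>0$. □

**Example 4.2.** (quasiconvexity cannot be dropped) This example is of a classical type, cf. [10]. Minimize $x_2$ on $\mathbb R^2$ subject to

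$$-x_1^2-x_2\le t,\qquad x_1^2-x_2\le3t.$$

Then $S=\{0\}$, EMFCQ holds, all gradients are nonzero, and $\Lambda(0)$ is the unit simplex. The right side of (1.2) is $\min(\lambda_1+3\lambda_2)=1$. However, $\varphi(t)=-2t$ for $t\ge0$ and $\varphi(t)>0$ for $t<0$, so the modulus is $2$. □

**Example 4.3.** (both bounds in (4.7) can be attained when they differ) Let $t=(p,b_1,b_2)\in\mathbb R^3$ with the maximum norm, and let $q\in\{2,4\}$. Minimize $x^q-p$ on $\mathbb R$ subject to

$$x^3+2p\le b_1,\qquad x\le b_2.$$

Conditions (Q), (J) and (O) hold, $S=\{0\}$, and $M$ is calm. We have $\Lambda(0)=\{(\lambda_1,0)\mid\lambda_1\ge0\}$, $\Lambda^\circ(0)=\{0\}$ and $\|D_tL\|_*=|2\lambda_1-1|+\lambda_1$. So the bounds in (4.7) are $1/2$ and $1$.

For $q=4$ we get $\varphi(\tau,\tau,\tau)=\tau^{4/3}-\tau$ for $\tau>0$, and the modulus is $1$. For $q=2$ and $\tau:=\|t\|\le1$, put $a:=2p-\tau\le1$. Then $\varphi(t)\ge a_+^{2/3}-a/2-\tau/2\ge-\tau/2$, and the modulus is $1/2$.

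The two problems have the same first derivatives at the reference point. Hence, without pseudoconvexity of the active constraints, these derivatives do not in general determine the modulus. □

**Example 4.4.** (differentiability at the solution is not enough) Define

$$k(x_1,s):=\begin{cases}x_1^2-2s,&s\le0,\\ \max\{x_1^2-4s,\ -2s-\sqrt s\,x_1\},&s>0.\end{cases}$$

The second term attains the maximum exactly when $-2\le x_1/\sqrt s\le1$. It follows that $k$ is locally Lipschitz, convex in $x_1$, and decreasing in $s$ with slopes in $[-4,-1]$.

Let $g(x)$ be the unique $s$ with $k(x_1,s)=x_2$. Then $g$ is locally Lipschitz. It is also quasiconvex, since $g(x)\le s$ means $x_2\ge k(x_1,s)$. From $k(x_1,s)=-2s+o(|x_1|+|s|)$ we see that $g$ is Fréchet differentiable at $0$, with $Dg(0)=(0,-\frac12)$.

Now minimize $x_2$ subject to $g(x)\le t$. Then $S=\{0\}$, and the unique multiplier is $2$. But $\varphi(t)=\min_{x_1}k(x_1,t)=-3t$ for $t\ge0$ and $\varphi(t)>0$ for $t<0$, so the modulus is $3$. □

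## 5. Concluding Remarks

For quasiconvex programs with a compact solution set and a Lipschitz objective, calmness from below of φ requires control of the feasible sets only across separating hyperplanes. For $C^1$ data, under condition (J) and the pseudoconvexity assumptions of Section 4, one multiplier at one solution decides the property, and (1.2) gives its modulus. For this class, this answers the question raised in [1] as far as calmness from below is concerned.

Examples 4.3 and 4.4 show that a formula for arbitrary Lipschitz quasiconvex data would need more information than first derivatives at the solutions. We have not treated unbounded solution sets or the modulus of calmness from above.
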